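# Rates of convergence for design-adaptive bandwidth selection in convex models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Huang [1999, Statist. Probab. Lett. 43, 309–316] suggested that a bandwidth is harder to select in random design regression than in density estimation. This paper determines how hard it is when the design density is merely continuous. We consider local linear regression on the circle, with normal errors and a smooth kernel. The target is the bandwidth minimizing the conditional mean integrated squared error. The design density ranges over a small uniform neighborhood of a positive density. The model for the regression function is any compact convex subset of $C^2$, subject to a mild curvature condition. We show that the minimax relative error is given by a modulus of continuity of the model. The result is exact up to constants when the modulus is $O(n^{-1/5})$, and up to a factor $(\log n)^{3/2}$ otherwise. In particular, root-$n$ selection is possible if and only if the model is finite-dimensional. In an infinite-dimensional model, however smooth its members, uniform root-$n$ selection fails for a generic continuous design density, even if that density is known.

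*Keywords:* Bandwidth selection; Convergence rate; Design adaptivity; Local linear regression; Modulus of continuity

## 1. Introduction

Local linear regression estimates a curve by fitting a weighted least-squares line around each point. One of its main attractions is design adaptivity: to first order, its bias does not involve the design density, which only needs to be continuous (Fan, 1992; Fan and Gijbels, 1996). In practice the bandwidth has to be chosen from the data. It is natural to ask how accurately this can be done under the same weak assumption on the design.

The attainable rates are well understood in kernel density estimation. Hall and Marron (1991) give lower bounds over smoothness classes, Hall et al. (1991) construct a root-$n$ selector for smooth densities, and Fan and Marron (1992) find the best constant. For regression with regular fixed designs, cross-validation has relative rate $n^{-1/10}$ (Härdle et al., 1988). Root-$n$ selectors for such designs are given by Chiu (1991), Härdle et al. (1992) and Neumann (1995). For random designs, Ruppert et al. (1995) develop plug-in rules. Fan and Gijbels (1995) substitute a pilot fit into the exact conditional bias and variance, so that the design density is never estimated.

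Fan and Huang (1999) obtain the rates $n^{-2/7}$ and $n^{-2/5}$ for this pre-asymptotic substitution, assuming a twice differentiable design density. They also argue that conventional plug-in rules cannot reach the root-$n$ rate in regression. That argument concerns one type of selector. It leaves open whether regression has an obstacle that no selector can overcome.

We show that it has, once smoothness of the design is dropped, and we measure the obstacle for general convex models. We work on the circle under Conditions (A1)–(A4) below. The best relative rate is governed by a single quantity $\omega_n$. Roughly, $\omega_n$ is the largest $L_1$ distance between the second derivatives, viewed at resolution $n^{-1/5}$, of two members of the model that are $n^{-1/2}$ apart in $L_2$. No selector does better than $\omega_n$ uniformly over a neighborhood of design densities. On a small enough neighborhood, a corrected pre-asymptotic substitution attains $\omega_n$, with an extra logarithmic factor only when $\omega_n$ is of larger order than $n^{-1/5}$. It follows that the root-$n$ rate is confined to parametric models.

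Moduli of continuity are known to determine the rates for linear functionals over convex sets (Donoho and Liu, 1991; Donoho, 1994). The optimal bandwidth, however, depends on a quadratic functional. For these the two-point modulus generally gives the wrong rate, and the sharp results of Donoho and Nussbaum (1990) and Cai and Low (2005) rely on coordinate symmetry of the model. Our main step is to show that rough designs make the linear part of the problem so hard that the quadratic part costs almost nothing more, whatever the convex model. Rough designs also matter for other functionals; see Robins et al. (2008), Aronow and Lopatto (2026) and Hou and Li (2026). Our lower bound holds even when the design density is known.

Section 2 introduces the notation. The modulus and the lower bound are given in Section 3. Section 4 describes the selector and characterizes the root-$n$ rate. All proofs are in Section 5.

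## 2. Local linear fitting

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from
$$Y=m(X)+\sigma\varepsilon, \tag{2.1}$$
where $\varepsilon$ is independent of $X$, and $X$ has density $f$ on the circle $\mathbb T=\mathbb R/\mathbb Z$. The circle is used to avoid boundary effects. On a short arc, differences $y-x$ and affine functions have their usual meaning.

It is convenient to define the fit for a general design measure $\nu$. Let $K$ be a kernel with moments $\mu_j$, let $h$ be the bandwidth, and write $t=(y-x)/h$. Put
$$T_j^\nu u(x)=\frac1h\int t^jK(t)u(y)\,d\nu(y),\qquad s_j=T_j^\nu1,\qquad l^\nu(x,y)=\frac{K(t)(s_2-s_1t)}{h(s_0s_2-s_1^2)}.$$
The bias operator is
$$B^\nu u(x)=\int l^\nu(x,y)u(y)\,d\nu(y)-u(x).$$
It annihilates affine functions, and it is unchanged when $\nu$ is multiplied by a constant. For a weight function $w$, set
$$Q_h^\nu(u,v)=\int w\,B^\nu u\,B^\nu v\,dx,\qquad V_h^\nu=\frac1n\iint w(x)\,l^\nu(x,y)^2\,d\nu(y)\,dx,$$
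and $M^\nu(h)=Q_h^\nu(m,m)+\sigma^2V_h^\nu$. We use the superscript $f$ when $d\nu=f\,dx$, and no superscript when $\nu$ is the empirical measure $P_n$ of the design.

The local linear estimator is $\hat m_h(x)=n^{-1}\sum_il(x,X_i)Y_i$. Its conditional mean integrated squared error is
$$E\Big\{\int(\hat m_h-m)^2w\,dx\,\Big|\,X_1,\dots,X_n\Big\}=M(h). \tag{2.2}$$
Write $h_n=n^{-1/5}$, and let $h_{\rm OPT}$ minimize $M$ over $H_n=[n^{-1/4},n^{-1/6}]$. If $M$ is not defined throughout $H_n$, or has no unique minimizer, put $h_{\rm OPT}=h_n$. Finally, $D$ denotes the operator $h\,\partial/\partial h$.

## 3. Modulus of continuity

The following conditions are used throughout.

(A1) The model $\mathcal F$ is a compact convex subset of $C^2(\mathbb T)$. For some $\theta>0$, the regression function lies in $\mathcal F_\theta=\{m\in\mathcal F:\int w(m'')^2>\theta\}$. For each $x$, some $m\in\mathcal F_\theta$ has $m''(x)\ne0$.

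(A2) The weight $w$ and the reference density $f_0$ are continuous and positive.

(A3) The kernel $K$ is a symmetric probability density supported in $[-1,1]$, and $K''$ is Lipschitz on $\mathbb R$.

(A4) The error $\varepsilon$ is standard normal, and $\sigma$ is an unknown point of $[\sigma_-,\sigma_+]$, where $0<\sigma_-<\sigma_+$.

The restriction to $\mathcal F_\theta$ keeps $h_{\rm OPT}$ of order $h_n$. The last part of (A1) holds for small $\theta$ unless the second derivatives of all members of $\mathcal F$ have a common zero. No symmetry of $\mathcal F$ is assumed.

Let $\mathcal D_\delta$ be the set of continuous densities $f$ with $\|f/f_0-1\|_\infty\le\delta$. A selector $\hat h$ *attains the rate $r_n$* on a set $\mathcal E$ of design densities if
$$\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup_{f\in\mathcal E,\ m\in\mathcal F_\theta,\ \sigma}P\{|\hat h/h_{\rm OPT}-1|>Lr_n\}=0.$$
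For a single, known design density, put
$$p_n(r,f)=\inf_{\hat h}\sup_{m\in\mathcal F_\theta,\ \sigma}P\{|\hat h/h_{\rm OPT}-1|>r\}.$$

We measure curvature at resolution $h_n$ by
$$\kappa_n(u)=h_n^{-2}\sup_{0<t\le h_n}\|u(\cdot+t)-2u+u(\cdot-t)\|_1 .$$
The modulus of the model is
$$\omega_n=n^{-1/2}+\sup\{\kappa_n(m-\tilde m):\ m,\tilde m\in\mathcal F,\ \|m-\tilde m\|_2\le n^{-1/2}\}. \tag{3.1}$$
Since $\kappa_n(u)\le\min(\|u''\|_1,\,4h_n^{-2}\|u\|_1)$, we always have $n^{-1/2}\le\omega_n\le5n^{-1/10}$.

**Theorem 1.** *Under Conditions* (A1)–(A4), *for every $\delta>0$ there are $c>0$ and densities $f_n\in\mathcal D_\delta$ such that*
$$p_n(c\,\omega_n,f_n)\ge1/3\qquad\text{for all large }n .$$

The source of this bound can be seen in Theorem 1 of Fan and Huang (1999). There the factor $\mu_2$ in the leading bias term is corrected by
$$h^2(\mu_4-\mu_2^2)\{f''/(2f)-(f'/f)^2\}.$$
This is negligible for a fixed smooth $f$, but not for a density that oscillates on a scale comparable to $h$. Moreover, its average over one oscillation is strictly negative. By oscillating on some arcs and not on others, a design therefore reweights the squared curvature in $M(h)$. The weights can follow the sign of any perturbation of the curvature, which is why an $L_1$ norm appears in (3.1).

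## 4. Corrected pre-asymptotic substitution

We estimate the exact slope
$$DM(h)=DQ_h(m,m)+\sigma^2DV_h .$$
The quantity $DV_h$ is computed from the design, and $\sigma^2$ is replaced by the difference-based estimator $\hat\sigma^2$ of Rice (1984). In $DQ_h(m,m)$ we substitute pilot estimates, and then estimate the linear part of the substitution error from a separate subsample. Lemma 4 gives the details.

Denote the result by $\widehat{DM}(h)$. With the constant $a_*$ of Lemma 2, let $h^{(k)}=a_*^{-1}h_ne^{k/n}$ for $1\le k\le2n\log a_*$. The selector is
$$\hat h=a_*^{-1}h_n\exp\big[n^{-1}\#\{k:\widehat{DM}(h^{(k)})<0\}\big]. \tag{4.1}$$
It uses $\mathcal F$, $\theta$ and bounds on $f_0$ and $\sigma$, but it does not use or estimate $f$.

**Theorem 2.** *Under Conditions* (A1)–(A4), *there is $\delta_0>0$ such that the selector* (4.1) *attains on $\mathcal D_{\delta_0}$ the rate*
$$r_n^*=\omega_n\min\{1+n^{1/5}\omega_n,\ (\log n)^{3/2}\}.$$
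*Hence, for $0<\delta\le\delta_0$, the minimax rate on $\mathcal D_\delta$ is $\omega_n$ if $\omega_n=O(n^{-1/5})$. In all cases it lies between $\omega_n$ and $\omega_n(\log n)^{3/2}$.*

Let $\mathcal P$ be the set of positive continuous densities, with the uniform metric.

**Theorem 3.** *Assume* (A1)–(A4) *and let $0<\delta\le\delta_0$.*

1. *The rate $n^{-1/2}$ can be attained on $\mathcal D_\delta$ if and only if $\mathcal F$ is finite-dimensional.*
2. *If $r_n=o(\omega_n)$, the densities $f$ for which $r_n$ can be attained on $\{f\}$ form a set of first category in $\mathcal P$. This applies to $r_n=n^{-1/2}$ whenever $\mathcal F$ is infinite-dimensional.*

The modulus is usually easy to evaluate. In the examples below, the upper bound follows from $\kappa_n(u)\le\min(\|u''\|_2,4h_n^{-2}\|u\|_2)$ by splitting the Fourier series of $u$ at a frequency of order $k$. The lower bound follows by taking $u=cn^{-1/2}\cos2\pi kx$.

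| Model | Order of $k$ | Order of $\omega_n$ |
|---|---|---|
| Hölder ball of order $2<s\le5/2$ | $n^{1/5}$ | $n^{-1/10}$ |
| Hölder ball of order $s\ge5/2$ | $n^{1/(2s)}$ | $n^{-1/2+1/s}$ |
| Functions analytic and uniformly bounded in a strip | $\log n$ | $n^{-1/2}(\log n)^2$ |
| Location mixtures of a wrapped normal curve | $(\log n)^{1/2}$ | $n^{-1/2}\log n$ |

With four bounded derivatives the minimax rate is thus $n^{-1/4}$. On Hölder balls, the rates $n^{-2/7}$ and $n^{-2/5}$ of Fan and Huang (1999) can be attained on $\mathcal D_\delta$ exactly when $s\ge14/3$ and $s\ge10$, respectively.

The selector (4.1) is a theoretical construction, and we make no claim about its computational cost. We do not know whether the logarithmic factor in Theorem 2 is ever needed.

## 5. Proofs

We may assume $\delta\le1/2$. Constants and remainder terms are uniform in $x$, $h$, $\sigma$, $f\in\mathcal D_\delta$ and the members of $\mathcal F$. Put $\mathcal G=\mathcal F-\mathcal F$, a symmetric convex set. By compactness, the functions $m''$, $m\in\mathcal F$, are bounded and equicontinuous.

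Let $u_0(x)=h_n^{-2}\int_0^{h_n}(h_n-t)\{u(x+t)+u(x-t)\}\,dt$. Then
$$\|u-u_0\|_1\le h_n^2\kappa_n(u),\qquad\|u_0''\|_1\le\kappa_n(u). \tag{5.1}$$
Define
$$e_hu(x)=\inf_{\ell\ {\rm affine}}\Big\{|u(x)-\ell(x)|+\frac1h\int_{x-h}^{x+h}|u-\ell|\Big\}.$$
Clearly $e_hu\le Ch^2\|u''\|_\infty$ and $\int e_hu\le C\min(\|u\|_1,h^2\|u''\|_1)$. Hence (5.1) gives
$$\int e_hu\le Ch^2\kappa_n(u)\qquad(h\asymp h_n). \tag{5.2}$$

Divide $\mathbb T$ into $q=\lceil n^{1/2}\rceil$ equal bins, and divide the sample by index into four nearly equal subsamples. Let $\Omega_n$ be the event that, in every subsample, every bin count is within a factor $1\pm n^{-1/5}$ of its expectation. By Chernoff's inequality, $P(\Omega_n)\to1$.

**Lemma 1.** *Let $h\in H_n$ and $k\le2$. If $f$ and $g$ are bounded above and below by positive constants, then*
$$|D^kB^fu(x)|\le Ce_hu(x),\qquad|D^k(B^f-B^g)u(x)|\le C\,\mathop{\rm osc}_{[x-h,x+h]}(f/g)\;e_hu(x). \tag{5.3}$$
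*On $\Omega_n$, for $u\in\mathcal F\cup\mathcal G$ and large $n$,*
$$|D^k(B-B^f)u(x)|\le Cn^{-1/20}\{e_hu(x)+n^{-9/10}\}. \tag{5.4}$$

**Proof.** We have $D^kT_j^\nu u(x)=h^{-1}\int\psi_{jk}(t)u(y)\,d\nu(y)$, where $\psi_{jk}$ is Lipschitz and supported in $[-1,1]$. The fit and its first two $D$-derivatives are linear combinations of these integrals. The coefficients are smooth functions of the $D^ks_j$, because $s_0s_2-s_1^2\ge c$. We may subtract any affine function from $u$ and rescale $g$ by a constant. This proves (5.3).

Comparing a Lipschitz function $\phi$ with its bin averages gives, on $\Omega_n$,
$$\Big|\int\phi\,dP_n-\int\phi f\Big|\le Cn^{-1/5}\|\phi\|_1+Cn^{-1/2}\|\phi'\|_1. \tag{5.5}$$
So the empirical and population versions of $D^ks_j$ differ by $O(n^{-1/5})$.

Next apply (5.5) to $\phi=h^{-1}\psi_{jk}(t)z(y)$, where $z=u-\ell$. For $0<\lambda\le h$, averages over the window satisfy
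$${\rm avg}|z'|\le C(\lambda^{-1}{\rm avg}|z|+\lambda\|z''\|_\infty).$$
The choice $\lambda=n^{-9/20}$ yields (5.4). □

By (5.2)–(5.4), on $\Omega_n$ and for $h\asymp h_n$, $m\in\mathcal F$, $u\in\mathcal G$ and $k\le2$,
$$\begin{aligned}|D^kQ_h(m,u)|&\le Ch^4\{\kappa_n(u)+n^{-1/2}\},\\ |D^k(Q_h-Q_h^f)(m,u)|&\le o(1)\,h^4\{\kappa_n(u)+n^{-1/2}\}.\end{aligned} \tag{5.6}$$

**Lemma 2.** *For $h\in H_n$ and $k\le2$,*
$$D^kM^f(h)=D^k\Big\{\frac{\mu_2^2h^4}4\int w(m'')^2+\frac{\sigma^2\|K\|_2^2}{nh}\int\frac w{f_0}\Big\}+\{O(\delta)+o(1)\}\Big(h^4+\frac1{nh}\Big), \tag{5.7}$$
*and $D^k(M-M^f)=o(h^4+(nh)^{-1})$ on $\Omega_n$. There are $\delta_0>0$ and $a_*>1$ such that, for $\delta\le\delta_0$, $m\in\mathcal F_\theta$ and large $n$, on $\Omega_n$,*
$$D^2M(h)\asymp h^4+(nh)^{-1},\qquad DM(h_{\rm OPT})=0,\qquad a_*^{-1}h_n<h_{\rm OPT}<a_*h_n .$$

**Proof.** By (5.3) with $g=1$ and equicontinuity,
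$$D^kB^fm=2^{k-1}\mu_2h^2m''+\{O(\delta)+o(1)\}h^2 .$$
The quantity $h\int l^\nu(x,y)^2d\nu(y)$ is a smooth function of the $s_j$ and of their analogues with $K^2$ in place of $K$. Replacing $f$ by the constant $f_0(x)$ changes these moments and their $D$-derivatives by $O(\delta)+o(1)$. This gives (5.7).

The comparison with $M$ follows from (5.4) and (5.5). The remaining assertions follow from the cases $k=1,2$ when $\delta$ is small. □

The next lemma shows that some design makes the slope of $M$ fully sensitive to any given perturbation.

**Lemma 3.** *Fix $\delta>0$, $c_0>0$ and nondegenerate compact intervals $\mathcal A_1,\dots,\mathcal A_J\subset(0,\infty)$. There is $c>0$ with the following property for all large $n$. If $u\in\mathcal G$, and $\bar m_1,\dots,\bar m_J\in\mathcal F$ satisfy $\sum_j|\bar m_j''|\ge c_0$, then*
$$\mathcal S:=h_n^{-4}\sup\{|DQ_h^f(\bar m_j,u)|:\ j\le J,\ h/h_n\in\mathcal A_j,\ f\in\mathcal D_\delta\}\ge c\,\kappa_n(u).$$

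**Proof.** Write $\kappa=\kappa_n(u)$, $d=\delta/3$ and $W_j=w\bar m_j''/2$. The $W_j$ are bounded and equicontinuous, and $\sum_j|W_j|\ge c$. Let $h/h_n\in\mathcal A_j$.

For continuous $\varphi$ with $\|\varphi\|_\infty\le d$, let $B_\varphi$ be the bias operator of $(1+\varphi)\,dx$. Applied to $y\mapsto(y-x)^2$, its value at $x$ is
$$\beta_\varphi(x)=h^2\,\frac{s_2^2-s_1s_3}{s_0s_2-s_1^2}.$$
Put
$$\Lambda(\varphi,u)=\int W_j\,D(\beta_\varphi B_\varphi u)\,dx,$$
where $D$ always acts with $\varphi$ held fixed.

The density $f$ proportional to $f_0(1+\varphi)$ belongs to $\mathcal D_\delta$. In $DQ_h^f(\bar m_j,u)$, remove the factor $f_0$ and replace $\bar m_j$ near $x$ by its quadratic Taylor polynomial. By (5.2) and (5.3) the change is $o(h^4\kappa)$. Therefore
$$|\Lambda(\varphi,u)|\le h_n^4\{\mathcal S+o(\kappa)\}. \tag{5.8}$$

Fix a real Schwartz function $\chi$ whose Fourier transform equals one near zero. For a constant $R\ge1$ to be chosen, put $v=\chi_{Rh_n}*u$. Here and below, the subscript on a convolution kernel denotes mass-preserving dilation. By (5.1),
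$$\|v''\|_1\le C\kappa,\qquad\|v'''\|_1\le C\kappa/(Rh_n). \tag{5.9}$$
We bound $u-v$ by the first-order effect of $\varphi$, and $v''$ by its averaged effect.

*Step 1: the rough part.* Let $T_0,T_1$ refer to Lebesgue measure. All the integrals in the proof of Lemma 1 are affine in $\varphi$. A Taylor expansion in $\varphi$ therefore gives
$$\Lambda(\varphi,u)-\Lambda(0,u)=\iint W_j(x)\varphi(y)\,DG(x,y)\,dy\,dx+O(\|\varphi\|_\infty^2h^4\kappa),$$
where
$$G(x,y)=hK(t)\big\{\mu_2u(y)-\mu_2T_0u(x)-t\,T_1u(x)+(t^2-\mu_2)B_0u(x)\big\}.$$
Subtracting an affine function from $u$ leaves $G$ unchanged, so $\int|DG(x,y)|\,dy\le Ch^2e_hu(x)$. We may thus replace $W_j(x)$ by $W_j(y)$ at a cost $o(h^4\kappa)$.

Integration in $x$ gives $\int G\,dx=h^2(\mu_2u+k_h*u)(y)$, where $k$ is a compactly supported $C^1$ function determined by $K$. Hence $\int DG\,dx=h^2Z_h(y)$, with
$$Z_h=2\mu_2u+k^*_h*u,\qquad k^*=2k-(tk)',\qquad\|Z_h\|_1\le Ch^2\kappa .$$
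Take the supremum over $\|\varphi\|_\infty\le d_1$, where $0<d_1\le d$, and use (5.8). This yields
$$h_n^{-2}\|W_jZ_h\|_1\le C(\mathcal S/d_1+d_1\kappa)+o(\kappa). \tag{5.10}$$

The multiplier $\Psi=2\mu_2+\widehat{k^*}$ is analytic and tends to $2\mu_2$ at infinity, so it has finitely many real zeros. Choose $a_1,a_2\in\mathcal A_j$ so that $\Psi(a_1\xi)$ and $\Psi(a_2\xi)$ have no common real zero $\xi\ne0$. Each function
$$\frac{\{1-\hat\chi(R\xi)\}\,\overline{\Psi(a_i\xi)}}{|\Psi(a_1\xi)|^2+|\Psi(a_2\xi)|^2},\qquad i=1,2,$$
is a constant plus a square integrable function with square integrable derivative. It is therefore the Fourier transform of a finite measure $\rho^i$, and
$$u-v=\rho^1_{h_n}*Z_{a_1h_n}+\rho^2_{h_n}*Z_{a_2h_n}.$$
By equicontinuity and dominated convergence,
$$\|W_j(\rho^i_{h_n}*Z)\|_1\le C_R\|W_jZ\|_1+o(1)\|Z\|_1 .$$
Using (5.10) and summing over $j$, we get
$$h_n^{-2}\|u-v\|_1\le C_R(\mathcal S/d_1+d_1\kappa)+o(\kappa). \tag{5.11}$$

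*Step 2: the smooth part.* Apply (5.3) to $u-v$, and to the remainder of the quadratic Taylor expansion of $v$ at $x$. Together with (5.9), this gives
$$\Lambda(\varphi,u)=\tfrac12\int W_jv''\,D(\beta_\varphi^2)\,dx+O(h^2\|u-v\|_1+h^4\kappa/R). \tag{5.12}$$

First consider the wave $\varphi(y)=d\sin(zy/h)$ on the line, and put $p=1+d\sin$. Then $s_i=\int t^iK(t)\,p(\vartheta+zt)\,dt$ with $\vartheta=zx/h$. Thus $\beta_\varphi=h^2b(z,\vartheta)$ for a smooth function $b$, and expansion in $z$ gives
$$b=\mu_2+z^2(\mu_4-\mu_2^2)\{p''/(2p)-(p'/p)^2\}+O(z^3).$$
The functions $p''/p$ and $(p'/p)^2$ have the same mean $I>0$ over a period. Also $D(\beta_\varphi^2)=h^4(4+z\,\partial/\partial z)b^2$. The mean of $h^{-4}D(\beta_\varphi^2)$ over a period is therefore $4\mu_2^2-\Delta$, where
$$\Delta=6\mu_2(\mu_4-\mu_2^2)Iz^2+O(z^3).$$
Fix $z>0$ so small that $\Delta>0$. For $\varphi=0$ the corresponding mean is $4\mu_2^2$.

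Now divide $\mathbb T$ into equal arcs of length between $R^{1/2}h_n$ and $2R^{1/2}h_n$. Let $g$ be the step function of the arc averages of $W_jv''$. By (5.9) and equicontinuity,
$$\|W_jv''-g\|_1\le C\kappa R^{-1/2}+o(\kappa).$$
On each arc where $\pm g>0$, let $\varphi_\pm$ run through as many full periods of the wave as fit. Put $\varphi_\pm=0$ elsewhere. These functions are continuous.

The average of $h^{-4}D(\beta_{\varphi_\pm}^2)$ is $4\mu_2^2-\Delta+O(R^{-1/2})$ on an arc carrying the wave. On any other arc it is $4\mu_2^2+O(R^{-1/2})$. By (5.12),
$$h^{-4}\{\Lambda(\varphi_-,u)-\Lambda(\varphi_+,u)\}=\tfrac12\Delta\|g\|_1+O(h_n^{-2}\|u-v\|_1+\kappa R^{-1/2})+o(\kappa).$$
Use (5.8) and sum over $j$ to obtain
$$\|v''\|_1\le C(\mathcal S+h_n^{-2}\|u-v\|_1+\kappa R^{-1/2})+o(\kappa), \tag{5.13}$$
where $C$ does not depend on $R$.

Finally, $\kappa\le4h_n^{-2}\|u-v\|_1+\|v''\|_1$. By (5.11) and (5.13),
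$$\kappa\le C_R\mathcal S/d_1+\{CR^{-1/2}+C_Rd_1+o(1)\}\kappa .$$
Choose $R$ large, then $d_1$ small, and then $n$ large. □

**Proof of Theorem 1.** We may decrease $\delta$, so assume $\delta\le\delta_0$. We construct $f_n$ and two values of $(m,\sigma)$ with two properties:

- the two laws of the sample are within $1/10$ in total variation;
- on $\Omega_n$, the two values of $\log h_{\rm OPT}$ differ by at least $c'\omega_n$.

For small $c$, no number is then within relative distance $c\omega_n$ of both targets on $\Omega_n$. The two error probabilities of any selector thus sum to at least $9/10-o(1)$, which proves the theorem. Let $\sigma_0=(\sigma_-+\sigma_+)/2$, and let $\eta>0$ be a small constant.

If $\omega_n\le3n^{-1/2}$, take $f_n=f_0$, any fixed $m\in\mathcal F_\theta$, and the noise levels $\sigma_0$ and $\sigma_0(1+\eta n^{-1/2})$. The Kullback–Leibler divergence is $O(\eta^2)$. For $h\asymp h_n$ the two slopes $DM$ differ by a quantity of exact order $\eta h_n^4n^{-1/2}$. Both properties follow, by Pinsker's inequality and Lemma 2.

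Otherwise choose $m,\tilde m\in\mathcal F$ such that $u=m-\tilde m$ has $\|u\|_2\le n^{-1/2}$ and $\kappa_n(u)\ge\omega_n/2$. By (A1) and compactness of $\mathbb T$, there are fixed $m_1,\dots,m_J\in\mathcal F_\theta$ and $c_0>0$ with $\sum_j|m_j''|\ge2c_0$. Put
$$\bar m_j=(1-\eta)m_j+\eta(m+\tilde m)/2 .$$
For small $\eta$ we have $\bar m_j\pm\eta u/2\in\mathcal F_\theta$ and $\sum_j|\bar m_j''|\ge c_0$.

Let $a_jh_n$ minimize the expression in the first braces of (5.7) for $(m_j,\sigma_0)$. Take $\eta$, $\delta$ and an interval $\mathcal A_j$ around $a_j$ small enough. By (5.7), for $f\in\mathcal D_\delta$ and $h/h_n\in\mathcal A_j$, the slope $DM^f(h)$ at $\bar m_j$ is then positive for $\sigma=\sigma_-$ and negative for $\sigma=\sigma_+$. So it vanishes for some $\sigma$ in between.

Lemma 3 provides $j$, $h$ with $h/h_n\in\mathcal A_j$, and $f_n\in\mathcal D_\delta$ such that
$$|DQ_h^{f_n}(\bar m_j,u)|\ge ch_n^4\omega_n .$$
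Take the $\sigma$ just found, and the two regression functions $m_\pm=\bar m_j\pm\eta u/2$. The Kullback–Leibler divergence is again $O(\eta^2)$.

Let $M_\pm$ and $h_\pm$ be the corresponding criteria and optimal bandwidths, and work on $\Omega_n$. By Lemma 2 and (5.6), $DM_-(h)=o(h_n^4)$, so $h_-/h\to1$. Using (5.6) once more,
$$DM_+(h_-)=DM_+(h_-)-DM_-(h_-)=2\eta\,DQ_{h_-}(\bar m_j,u)=2\eta\,DQ_h^{f_n}(\bar m_j,u)+o(h_n^4\omega_n).$$
Since $DM_+(h_+)=0$ and $D^2M_+\le Ch_n^4$ between $h_-$ and $h_+$, we get $|\log(h_+/h_-)|\ge c'\omega_n$. □

The upper bound rests on the following lemma. It says that a bounded sum of squares can be estimated almost as accurately as its signed sums. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

**Lemma 4.** *Let $U$ and $A$ be linear maps into $\mathbb R^q$ and $\mathbb R^N$, bounded on $\mathcal F$, with $q,N\le n$. We observe $y_l=Um+\xi_l$, $l=1,\dots,4$, where $m\in\mathcal F$. The $\xi_l$ are independent normal vectors, not necessarily centered, with $E\xi_l\xi_l^{\rm T}\le C_0I$. Suppose that*

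(i) *$|Am|_\infty\le1$ for $m\in\mathcal F$;*

(ii) *$|Au|_1\le S$ whenever $u\in\mathcal G$ and $|Uu|\le1$;*

(iii) *there is a matrix $\Gamma$ with $\|\Gamma\|\le C_0$ and $|Am-\Gamma Um|\le C_0$ for $m\in\mathcal F$.*

*Then $|Am|^2$ has an estimator with root mean squared error at most $CS\min\{1+S,(\log n)^{3/2}\}$, where $C$ depends only on $C_0$.*

The proof combines several known devices. These are the affine estimators of Donoho (1994), the one-step correction of Bickel and Ritov (1988), and two independent pilots as in Newey and Robins (2018). A vector is recovered from its signed sums as in Dwork and Yekhanin (2008).

We also use Pisier's inequality (Pisier, 1980; Milman and Schechtman, 1986, Chapter 14). Let $\epsilon$ be uniform on $\{-1,1\}^N$, let $F(\epsilon)$ take values in a normed space of dimension $k$, and put $F_i=E\epsilon_iF(\epsilon)$. Then, with an absolute constant $C$,
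$$E\Big\|\sum_i\epsilon_iF_i\Big\|^2\le C\log^2(k+1)\,E\|F(\epsilon)\|^2. \tag{5.14}$$

**Proof.** Fix $m_0\in\mathcal F$ and put $u=m-m_0$, $b=Am$ and $b_0=Am_0$. After subtracting $Um_0$, we may assume $y_l=Uu+\xi_l$.

*Step 1: signed sums.* Let $\|\cdot\|_{\mathcal G}$ be the gauge of $\mathcal G$. By (ii), for every sign vector $\epsilon$ and every $g$ in the span of $\mathcal G$,
$$|\langle\epsilon,Ag\rangle|\le S\max(\|g\|_{\mathcal G},|Ug|).$$
By the Hahn–Banach theorem, this functional extends with the same bound from the graph of $U$ to the product of the span with $\mathbb R^q$. Hence there is a vector $v_\epsilon$ with
$$|v_\epsilon|\le S,\qquad|\langle\epsilon,Ag\rangle-\langle v_\epsilon,Ug\rangle|\le S\quad(g\in\mathcal G). \tag{5.15}$$
Take the shortest such vector. Extend $\epsilon\mapsto v_\epsilon$ to $a\in[-1,1]^N$ by multi-affine interpolation, which preserves (5.15). Then
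$$\lambda(a)=\langle a,b_0\rangle+\langle v_a,y_4\rangle$$
estimates $\langle a,b\rangle$ with root mean squared error at most $CS$.

*Step 2: the bound $CS(1+S)$.* Let $T=E_\epsilon(\epsilon v_\epsilon^{\rm T})$. The coordinates of $\epsilon$ are orthonormal, so Bessel's inequality and (5.15) give
$$\|T\|_F\le S,\qquad|(A-TU)g|\le S\quad(g\in\mathcal G).$$
Let $\hat b$ be the projection of $b_0+Ty_1$ onto $[-1,1]^N$. By (i), $E|\hat b-b|^4\le CS^4$. The error of the estimator $2\lambda(\hat b)-|\hat b|^2$ is
$$2\{\lambda(\hat b)-\langle\hat b,b\rangle\}-|\hat b-b|^2 .$$
Since $\hat b$ is independent of $y_4$, its root mean square is at most $C(S+S^2)$.

*Step 3: the bound $CS(\log n)^{3/2}$.* We may now assume $S\ge1$. Consider the linear functionals of $(Ag,Ug)$, regarded as functions on $\mathcal G$ with the supremum norm. They form a space of dimension at most $2n$. Apply (5.14) to $F(\epsilon)=\langle\epsilon,A\,\cdot\rangle-\langle v_\epsilon,U\,\cdot\rangle$ to get
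$$E\sup_{g\in\mathcal G}\langle\epsilon,(A-TU)g\rangle^2\le CS^2\log^2n .$$
By the contraction principle, replacing $\epsilon$ by a standard normal vector costs at most a further factor $C\log n$. By Jensen's inequality, every centered normal $\zeta$ with covariance at most $CI$ then satisfies
$$E\sup_{g\in\mathcal G}\langle\zeta,(A-TU)g\rangle^2\le CS^2\log^3n. \tag{5.16}$$

Let $\Pi$ project onto the left singular vectors of $T$ with singular value above one. Its rank is at most $S^2$. Put
$$T'=\Pi\Gamma+(I-\Pi)T,\qquad\gamma(g)=(I-\Pi)(A-TU)g .$$
Then $\|T'\|\le C$ and $\|T'\|_F\le CS$. By (iii),
$$|Au-T'Uu-\gamma(u)|\le C,\qquad(\Gamma-T')y_1=\gamma(u)+\zeta_0+\zeta,$$
where $|\zeta_0|\le C$ and $\zeta$ is centered normal with covariance at most $CI$.

Let $\hat\gamma$ be the projection of $(\Gamma-T')y_1$ onto the closure of the convex set $\gamma(\mathcal G)$. Then $|\hat\gamma-\gamma(u)|^2\le\langle\zeta_0+\zeta,\hat\gamma-\gamma(u)\rangle$, and so
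$$|\hat\gamma-\gamma(u)|^2\le|\zeta_0|^2+4\sup_{g\in\mathcal G}\langle\zeta,\gamma(g)\rangle .$$
Applying (5.16) to $(I-\Pi)\zeta$ gives $E|\hat\gamma-\gamma(u)|^4\le CS^2\log^3n$.

Form the two pilots $b_l=b_0+T'y_l+\hat\gamma$, $l=2,3$. Then
$$b_l-b=d_l+T'(\xi_l-E\xi_l),$$
where $d_l$ is random only through $y_1$ and $E|d_l|^4\le CS^2\log^3n$. By independence and $\|T'^{\rm T}T'\|_F\le CS$,
$$E\langle b_2-b,b_3-b\rangle^2+E|b_l-b|^2\le CS^2\log^3n. \tag{5.17}$$
Now
$$|b|^2=\langle b_2,b\rangle+\langle b_3,b\rangle-\langle b_2,b_3\rangle+\langle b_2-b,b_3-b\rangle .$$
The third term is observed, and we drop the fourth. To estimate $\langle b_l,b\rangle$, let $a_l$ be the projection of $b_l$ onto $[-1,1]^N$ and use
$$\lambda(a_l)+\langle b_l-a_l,\ b_0+\Gamma y_4\rangle .$$
Given $y_1,y_2,y_3$, its root mean squared error is at most $CS+C|b_l-a_l|$, by Step 1 and (iii). Since $|b_l-a_l|\le|b_l-b|$, (5.17) completes the proof. □

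**Proof of Theorem 2.** We condition on a design in $\Omega_n$ and fix $h\in[a_*^{-1}h_n,a_*h_n]$.

*Representation of the slope.* Divide $\mathbb T$ into $N=\lceil1/h\rceil$ equal arcs $C_i$, and let $I_i$ be $C_i$ extended by $h$ on each side. For a bounded function $u$, let $r_iu$ be its residual after projection onto the affine functions in $L_2(I_i)$. Then
$$DQ_h(u,u)=2\sum_i\int_{C_i}w\;DB(r_iu)\;B(r_iu)\,dx .$$
As in Lemma 1, for $x\in C_i$ the factor $DB(r_iu)(x)$ is a sum of four terms of the form
$$c(x)\,h^{-1}\int_{I_i}\psi\Big(\frac{y-x}h\Big)\,r_iu(y)\,dP_n(y).$$
Here $c$ is bounded and determined by the design, and $\psi$ is Lipschitz with support in $[-1,1]$.

The argument of $\psi$ lies in $[-2,2]$. On that interval $\psi$ has an absolutely convergent Fourier series, each term of which is a function of $x$ times a function of $y$. Separating real and imaginary parts and polarizing, we obtain
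$$DQ_h(m,m)=h^5\sum_\tau c_\tau|A_\tau m|^2,\qquad\sum_\tau|c_\tau|\le C. \tag{5.18}$$
Each $A=A_\tau$ is a known linear map from bounded functions into $\mathbb R^N$, with
$$|(Au)_i|\le Ch^{-3}\int_{I_i}|r_iu|\,(dx+dP_n). \tag{5.19}$$

*Conditions of Lemma 4.* Let $Um$ be $(n/q)^{1/2}$ times the vector of values of $m$ at the bin midpoints. Let $y_l$ be $(n/q)^{1/2}$ times the vector of bin means of the responses in subsample $l$. The noise $y_l-Um$ is normal with covariance at most $CI$, and its mean has length at most $Cn^{1/2}/q\le C$.

Since $|r_im|\le Ch^2$ and $P_n(I_i)\le Ch$, condition (i) holds after dividing $A$ by a constant.

For (iii), let $\tilde y$ be the step function with bin values $(q/n)^{1/2}y_k$, and put $\Gamma y=A\tilde y$. By (5.19) and the Cauchy–Schwarz inequality,
$$|Az|^2\le Cn\int z^2\,(dx+dP_n).$$
Taking $z=\tilde y$ gives $\|\Gamma\|\le C$. Taking $z=m-\widetilde{Um}$, which is $O(n^{-1/2})$ uniformly, gives $|Am-\Gamma Um|\le C$.

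For (ii), let $u\in\mathcal G$ and $|Uu|\le1$. Then $\|u\|_2\le C_1n^{-1/2}$ for some $C_1\ge1$. As $u/C_1\in\mathcal G$, we have $\kappa_n(u)\le C_1\omega_n$. The affine projections are uniformly bounded in $L_1(I_i)$, and the $I_i$ have bounded overlap. So (5.1) gives
$$\sum_i\int_{I_i}|r_iu|\,dx\le Ch^2\kappa_n(u).$$
On a subarc of $I_i$ of length $1/q$, the maximum of $|r_iu|$ is at most $C$ times its average, plus $Cq^{-2}$. Consequently
$$\int_{I_i}|r_iu|\,dP_n\le C\int_{I_i}|r_iu|\,dx+Ch/n .$$
Thus $|Au|_1\le Ch^{-1}(\omega_n+n^{-3/5})$, and (ii) holds with $S=Cn^{1/5}\omega_n$.

*Accuracy of the selector.* Truncate (5.18) so that the remainder is at most $h^4/n$, and apply Lemma 4 to each remaining term. By Minkowski's inequality, $DQ_h(m,m)$ is estimated with root mean squared error at most $Ch_n^4r_n^*$. The estimator $\hat\sigma^2$ is half the mean of the squared differences of neighboring responses, and its bias and variance are $O(1/n)$. Hence
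$$E\{\widehat{DM}(h)-DM(h)\}^2\le C(h_n^4r_n^*)^2 .$$

By Lemma 2, $DM(h)$ has the sign of $\log(h/h_{\rm OPT})$, and $|DM(h)|\ge ch_n^4|\log(h/h_{\rm OPT})|$. Each wrong sign in (4.1) moves $\log\hat h$ by $1/n$. Chebyshev's inequality now gives
$$E|\log(\hat h/h_{\rm OPT})|\le\frac1n+\frac1n\sum_k\min\Big\{1,\frac{C(r_n^*)^2}{\log^2(h^{(k)}/h_{\rm OPT})}\Big\}\le Cr_n^* .$$
For a design on which the construction is not available, put $\hat h=h_n$. The theorem follows from Markov's inequality, since $r_n^*\to0$ and $P(\Omega_n)\to1$. □

**Proof of Theorem 3.** Let $\mathcal L$ be the span of $\mathcal G$. If $\mathcal L$ is finite-dimensional, then $\kappa_n(u)\le\|u''\|_1\le C\|u\|_2$ on $\mathcal L$. Hence $\omega_n=O(n^{-1/2})$, and Theorem 2 applies.

Now let $\mathcal L$ be infinite-dimensional. If $u\in\mathcal L$ and $\|u\|_2=1$, then $n^{-1/2}u\in\mathcal G$ for large $n$, and $\kappa_n(u)\to\|u''\|_1$. Therefore
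$$\liminf_n n^{1/2}\omega_n\ge\sup\{\|u''\|_1:u\in\mathcal L,\ \|u\|_2=1\}.$$
On the circle $\|u'\|_\infty\le\|u''\|_1$. If the supremum were finite, the $L_2$ unit sphere of $\mathcal L$ would thus be precompact, which is impossible. So $n^{1/2}\omega_n\to\infty$, and Theorem 1 completes part 1.

For part 2, note that $h_{\rm OPT}$ depends on the design points, $m$ and $\sigma$, but not on $f$. Changing $f$ to $g$ changes the law of the sample by at most $n\|f-g\|_1$ in total variation. Hence $p_n(r,f)$ is continuous in $f$, and the sets
$$\mathcal O_L=\{f\in\mathcal P:\ p_n(Lr_n,f)>1/4\ \text{for some }n\ge L\},\qquad L=1,2,\dots,$$
are open. They are dense, because Theorem 1 holds for every $f_0\in\mathcal P$ and every $\delta>0$.

If $f$ belongs to all of them, then for each $L$ we have $p_n(Lr_n,f)>1/4$ for infinitely many $n$. So $r_n$ cannot be attained on $\{f\}$. □
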